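# GOOD-TURING ESTIMATION OF THE NUMBER OF OPERATING SENSORS: A SHORT PROOF OF THE EXPONENT ASYMPTOTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Budianu and Tong studied a Good-Turing estimator of the number $N$ of operating sensors, computed from $n$ independent uniform samples. They showed that the large deviations exponent $J(\beta,c)$ for an error by a fixed factor $c\neq1$ satisfies $J(\beta,c)/\beta^2\to(c-1-\log c)/(2c)$ as the sampling ratio $\beta=n/N$ tends to zero. This note derives their theorem from the inequality $1-1/u\le\log u\le u-1$. A single computation gives the upper and lower bounds, covers both $c>1$ and $0<c<1$, and shows that for fixed $c$ the error in the limit is $O(\beta)$. No optimization problem has to be solved.

## 1. INTRODUCTION

This note concerns the accuracy with which a sensor network can be counted from a small sample. An access point receives $n$ packets, each labeled by a sender drawn independently and uniformly from $N$ operating sensors. It must infer $N$ from the repetitions among the labels.

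In [1], Budianu and Tong built an estimator $\hat N$ from the Good-Turing formula [2]. In [3], they used the occupancy theory of Dupuis, Nuzman and Whiting [4] to express its error exponent as a constrained minimum $J(\beta,c)$ of relative entropy. Their main theorem is the limit stated in the abstract.

For $c>1$, the argument in [3] places the minimizer on the boundary of the feasible set and bounds two of its coordinates. It then solves a relaxed convex program whose solution has two cases, determines which case applies for small $\beta$, and takes separate limits of an upper and a lower bound. For $c<1$, the authors report that a different proof is needed, which they do not print. A longer treatment appeared in [5]. Its text was not available to me, so comparisons here are with [3].

In later work, Gao and Yiu [6] obtained asymptotic normality, moderate deviations and deviation inequalities for $\hat N$. The closest work in method is that of Huang and Meyn [7] on uniformity testing. They used Poissonization to expand the log-moment generating function of the number of singletons when $\sqrt N\ll n\ll N$. For $c<1$, their false alarm exponent at threshold $1/c-1$ is the constant above, and their optimal exponential tilt is the one used below.

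In this note, that tilt is applied directly to the definition of $J$. The relative entropy then equals an affine function of one scalar plus a nonnegative remainder. Dropping the remainder gives the lower bound; this is the classical Gibbs inequality. The remainder is negligible at the three-point test distribution of [3], which gives the upper bound. This replaces the boundary argument, the convex program, the two limit calculations and the second proof for $c<1$.

The whole proof is in Section 4.1 and uses no cited result. Section 4.2 is a supplement. It bounds the error probability directly, so that the probabilistic meaning of the limit does not depend on [4] either.

## 2. THE GOOD-TURING ESTIMATOR

Let $X_1,\dots,X_n$ be i.i.d. samples from a finite set $\mathcal N$. Write $t(x)$ for the number of occurrences of $x$, and $S_i$ for the number of $x\in\mathcal N$ with $t(x)=i$. The number of distinct values observed is $S=\sum_{i\ge1}S_i$. The Good-Turing estimate of the total probability of the unobserved values is $S_1/n$.

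## 3. ESTIMATION OF THE NUMBER OF OPERATING SENSORS

From now on, sampling is uniform and $|\mathcal N|=N$. The unobserved sensors then have total probability $1-S/N$. Equating this with $S_1/n$ gives the estimator of [1],
$$\hat N=\frac{S}{1-S_1/n},$$
with $\hat N=\infty$ when $S_1=n$.

For a probability distribution $\Gamma=(\gamma_0,\gamma_1,\dots)$ on the nonnegative integers with mean $\beta>0$, define
$$m(\Gamma)\triangleq\beta-\gamma_1=\sum_{i\ge2}i\gamma_i,\qquad R(\Gamma)\triangleq\frac{1-\gamma_0}{1-\gamma_1/\beta}=\frac{\beta(1-\gamma_0)}{m(\Gamma)},$$
with $R=\infty$ when $m=0$. The occupancy profile $\Gamma^N=(S_i/N)_{i\ge0}$ has mean $n/N$ and satisfies $R(\Gamma^N)=\hat N/N$.

## 4. PERFORMANCE ANALYSIS

Fix $c>0$ with $c\ne1$, and put
$$B\triangleq\frac{c-1-\log c}{2c}.$$
Logarithms are natural and $0\log0=0$. All constants implied by $O(\cdot)$ depend only on $c$.

### 4.1. The Large Deviations Exponent

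Let $F(\beta,c)$ be the set of distributions of mean $\beta$ that satisfy $R\ge c$ if $c>1$, or $R\le c$ if $c<1$. Let $\mathcal P_\beta$ be the Poisson distribution, with masses $p_i=e^{-\beta}\beta^i/i!$. The exponent studied in [3] is
$$J(\beta,c)\triangleq\inf_{\Gamma\in F(\beta,c)}D(\Gamma\|\mathcal P_\beta),\qquad D(\Gamma\|\mathcal P_\beta)=\sum_{i\ge0}\gamma_i\log\frac{\gamma_i}{p_i}.$$

Assume $0<\beta\le\min(1,2c)$, and tilt the Poisson masses:
$$w_i\triangleq g(i)\,p_i,\qquad g(0)=g(1)=1,\qquad g(i)=c^{-i/2}\quad(i\ge2).$$
The tails $\sum_{i\ge3}p_i$ and $\sum_{i\ge3}w_i$ are $O(\beta^3)$. Hence, for every distribution $\Gamma$,
$$\delta\triangleq\sum_i(\gamma_i-w_i)=\sum_{i\ge2}(p_i-w_i)=\frac{c-1}{2c}\,\beta^2+O(\beta^3).\tag{1}$$

The inequality $1-1/u\le\log u\le u-1$ at $u=\gamma_i/w_i$, multiplied by $\gamma_i$, gives
$$0\le\gamma_i\log\frac{\gamma_i}{w_i}-(\gamma_i-w_i)\le\frac{(\gamma_i-w_i)^2}{w_i}.$$
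This also holds when $\gamma_i=0$. Sum over $i$ and use $\sum_i\gamma_i\log g(i)=-\frac12m(\Gamma)\log c$. For every $\Gamma$ of mean $\beta$, we obtain
$$0\;\le\;D(\Gamma\|\mathcal P_\beta)-\Big(\delta-\frac{m(\Gamma)}2\log c\Big)\;\le\;\sum_i\frac{(\gamma_i-w_i)^2}{w_i},\tag{2}$$
where the value $+\infty$ is allowed.

*Upper bound.* Take the test distribution of [3],
$$\Gamma^*=(1-\beta+a,\ \beta-2a,\ a,\ 0,\dots),\qquad a\triangleq\frac{\beta^2}{2c+\beta}.$$
Its entries are nonnegative and sum to one, its mean is $\beta$, and $R(\Gamma^*)=\beta(\beta-a)/(2a)=c$. Thus $\Gamma^*\in F(\beta,c)$.

The triples $(\gamma_0^*,\gamma_1^*,\gamma_2^*)$ and $(w_0,w_1,w_2)$ both have the form
$$\Big(1-\beta+O(\beta^2),\quad\beta+O(\beta^2),\quad\frac{\beta^2}{2c}+O(\beta^3)\Big).$$
So the terms $i=0,1,2$ on the right of (2) are $O(\beta^4)$, $O(\beta^3)$ and $O(\beta^4)$. The remaining terms sum to $\sum_{i\ge3}w_i=O(\beta^3)$. Since $m(\Gamma^*)=2a=\beta^2/c+O(\beta^3)$, (1) and (2) give
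$$D(\Gamma^*\|\mathcal P_\beta)=B\beta^2+O(\beta^3).$$

*Lower bound.* Let $\Gamma\in F(\beta,c)$ and $m=m(\Gamma)$. Note that $\beta-m=\gamma_1\le1-\gamma_0\le\beta$.

- If $c>1$, then $R\ge c$ gives $m\le\beta^2/c$.
- If $c<1$, then $R\le c$ gives $cm\ge\beta(\beta-m)$, so $m\ge\beta^2/(c+\beta)$.

Multiplying by $\log c$, which is negative in the second case, yields in both cases
$$m\log c\le\frac{\beta^2}{c}\log c+O(\beta^3),\tag{3}$$
uniformly in $\Gamma$. By (1), (3) and the left inequality in (2),
$$D(\Gamma\|\mathcal P_\beta)\ge B\beta^2-O(\beta^3).$$

The two bounds prove the theorem of Budianu and Tong for both tails, with an error term.

**Theorem 1** *For each fixed $c>0$ with $c\neq1$, we have $J(\beta,c)=B\beta^2+O(\beta^3)$ as $\beta\downarrow0$. In particular,*
$$\lim_{\beta\to0}\frac{J(\beta,c)}{\beta^2}=\frac{c-1-\log c}{2c}.$$
□

### 4.2. The Error Probability and the Number of Samples

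The same tilt and test distribution also work for finite samples. Let $\mathcal E$ be the event $\{\hat N/N>c\}$ if $c>1$, and $\{\hat N/N<c\}$ if $c<1$.

Besides Stirling's formula, we use one standard fact. Multinomial counts are negatively associated [8], and so every nonnegative monotone function $f$ satisfies
$$\mathbb E\prod_{x\in\mathcal N}f(t(x))\le\big(\mathbb Ef(T)\big)^N,\qquad T\sim\mathrm{Binomial}(n,1/N).\tag{4}$$

**Proposition 1** *There are positive constants $\beta_0,\mu_0,K$, depending only on $c$, with the following property. Let $n\ge2$, $\beta=n/N\le\beta_0$ and $\mu=n^2/N$. Then*
$$\log\mathbb P(\mathcal E)\le-B\mu+K(\beta\mu+\beta).\tag{5}$$
*If also $\mu\ge\mu_0$, then*
$$\log\mathbb P(\mathcal E)\ge-B\mu-K(\beta\mu+\log\mu).\tag{6}$$

*Proof:* On $\mathcal E$ we have $\Gamma^N\in F(\beta,c)$, so (3) gives
$$\log\prod_xg(t(x))=-\frac N2\,m(\Gamma^N)\log c\ge-\frac{\mu\log c}{2c}-O(\beta\mu).$$
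The function $g$ is positive and monotone. Markov's inequality, (4) and $\log u\le u-1$ therefore give
$$\log\mathbb P(\mathcal E)\le\frac{\mu\log c}{2c}+N\big(\mathbb Eg(T)-1\big)+O(\beta\mu).$$
Now $\mathbb P\{T=i\}\le\beta^i/i!$ for all $i$, and $\mathbb P\{T=2\}=\frac12(\beta^2-\beta/N)(1+O(\beta))$. Hence
$$N\big(\mathbb Eg(T)-1\big)=\frac{1-c}{2c}\,\mu+O(\beta\mu+\beta),$$
which proves (5).

For (6), consider samples in which $k$ sensors appear twice and $n-2k$ appear once. For these, $\hat N=n(n-k)/(2k)$. This expression decreases strictly in $k$ and equals $cN$ at $k=Na=\mu/(2c+\beta)$. Let $k$ be the nearest integer strictly below $Na$ if $c>1$, and strictly above $Na$ if $c<1$. All such samples then lie in $\mathcal E$.

We have $k=\mu/(2c)+O(1+\beta\mu)$. For suitable $\beta_0$ and $\mu_0\ge2$, it follows that $\mu/(4c)\le k\le\mu/c\le n/4$. Choose $k$ disjoint pairs of sample positions, and assign distinct sensors to these pairs and to the remaining positions. This count gives
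$$\mathbb P(\mathcal E)\ge\frac{n!}{(n-2k)!\,2^kk!}\cdot\frac{N!}{(N-n+k)!\,N^n}=\frac{(\mu/2)^k}{k!}\prod_{j=0}^{2k-1}\Big(1-\frac jn\Big)\prod_{j=0}^{n-k-1}\Big(1-\frac jN\Big).$$
Since $\log(1-u)\ge-u/(1-u)$, the logarithms of the two products are at least
$$-\frac{4k^2}{n}=-O(\beta\mu)\qquad\text{and}\qquad-\frac{\mu}{2(1-\beta)}=-\frac\mu2-O(\beta\mu).$$
By Stirling's formula,
$$\log\frac{(\mu/2)^k}{k!}=k\log\frac{e\mu}{2k}+O(\log\mu)=\frac{1+\log c}{2c}\,\mu+O(\beta\mu+\log\mu).$$
The last step holds because $x\log(e\mu/(2x))$ has derivative $O(1)$ on $[\mu/(4c),\mu/c]$. Adding the three estimates proves (6). □

Fix a sufficiently small $\beta$, take $n=\lfloor\beta N\rfloor$, and let $N\to\infty$. By Proposition 1, the upper and lower limits of $-\frac1N\log\mathbb P(\mathcal E)$ are both $B\beta^2+O(\beta^3)$. This is the probabilistic form of Theorem 1.

If instead $n=\lceil C\sqrt N\rceil$ for a fixed $C>0$, then (5) gives
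$$\limsup_{N\to\infty}\mathbb P(\mathcal E)\le e^{-BC^2}.\tag{7}$$
Thus, for $0<\varepsilon<1$, any $C>\sqrt{\log(1/\varepsilon)/B}$ brings the one-sided error probability below $\varepsilon$ for all large $N$. This is the square-root rule that [3] supported by simulation. It can also be deduced from the classical Poisson limit for birthday coincidences.

## 5. A NUMERICAL EXAMPLE

For $c=1.12$ we have $B\approx0.002978$. By (7), $\lceil48.2\sqrt N\rceil$ samples ensure $\mathbb P\{\hat N>1.12N\}<0.001$ for all sufficiently large $N$. For comparison, the simulations in [3] needed between $37\sqrt N$ and $40.5\sqrt N$ samples for $2000\le N\le64000$. (The level in that example is printed as $1.001$, evidently for $0.001$.)

## 6. CONCLUSIONS

For each fixed error factor $c\ne1$, the small-$\beta$ behavior of the exponent follows from the two-sided inequality (2). Its left side bounds the relative entropy of every feasible distribution from below. Its right side shows that a three-point distribution meets this bound up to $O(\beta^3)$. Overestimation and underestimation differ only in the one-line verification of (3).
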